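# Estimation of bounded additive coefficient autoregressions with merely measurable coefficient functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constants of the additive coefficient model can be estimated at rate $1/\sqrt n$ when its coefficient functions are smooth enough. We ask what remains when they are only bounded and measurable. The setting is a stationary autoregression on $[0,1]$ whose transition density is positive and depends smoothly on the response, on the lagged values, and on arbitrary measurable functions of single tuning variables. In this class the answer is decided by the arithmetic of the lags. We give a necessary and sufficient condition on the lags for uniformly consistent estimation of a marginal integral. Under a slightly stronger condition, which is equivalent for equally spaced tuning lags, the constants are estimated at the uniform rate $1/\sqrt n$ with a normal limit. A smooth component is then estimated at the univariate rate at almost every point, however rough the other components are. With two tuning lags, both conditions say that their difference is not a lag of the model.

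*Keywords:* Additive coefficient model; Causal identification; Compensated compactness; Marginal integration; Nonlinear autoregression; Rate of convergence

## 1. Introduction

Structured regression models give up generality in return for faster rates of convergence. The additive coefficient model of Xue & Yang (2006) joins the additive model with the varying coefficient models of Chen & Tsay (1993) and Hastie & Tibshirani (1993). To state its autoregressive form, let $\mathcal L$ be a finite set of positive integer lags, split into a nonempty set $\mathcal X$ of tuning lags and a set $\mathcal T$ of linear lags. With $\mathbf Z_t=(Y_{t-l})_{l\in\mathcal L}$, the function $m(\mathbf z)=E(Y_t\mid \mathbf Z_t=\mathbf z)$ is

$$m(\mathbf z)=\sum_{l\in\mathcal T\cup\{0\}}\Big\{c_l+\sum_{s\in\mathcal X}\alpha_{ls}(z_s)\Big\}z_l,\qquad z_0\equiv1. \tag{1.1}$$

Xue & Yang used marginal integration (Linton & Nielsen 1995, Masry & Tjøstheim 1997) to estimate $c_l$ at rate $1/\sqrt n$ and $\alpha_{ls}$ at the univariate rate. The number of derivatives they require grows with the number of tuning variables.

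Later work weakens or relocates this requirement. Hengartner & Sperlich (2005) move it to the design density. Liu & Yang (2010) obtain oracle estimators for (1.1) with a fixed amount of smoothness. Li, Ernest & Bühlmann (2017) read marginal integrals of a time series as intervention effects, again under smoothness growing with the dimension.

For independent data with an unknown design, some regularity is unavoidable. Robins & Ritov (1997) showed that averages of this kind admit no uniformly consistent estimator over measurable functions. Robins, Tchetgen Tchetgen, Li & van der Vaart (2009) showed that the rate $1/\sqrt n$ requires the Hölder exponents of the regression function and the propensity score to add up to at least half the dimension.

An autoregression generates its own design, and rough coefficients generally make the design density rough too. One might therefore expect the same obstruction. We show that for many lag patterns it is absent. The series is assumed to take values in $[0,1]$, with a positive transition density that is smooth apart from measurable functions of single tuning variables. In this class we prove the following.

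1. A marginal integral can be estimated uniformly consistently if and only if the lag pattern is *not resonant*. This is an arithmetic condition, given in subsection 2.2.
2. Under the slightly stronger lag condition (A3), the uniform rate is $1/\sqrt n$ and the estimator is asymptotically normal. No coefficient function needs to be continuous anywhere.
3. Under (A3), a component with at least two continuous derivatives is estimated at the univariate rate at almost every point, while the others are only measurable.

The German GNP model of Xue & Yang shows how sharp the division is. It has tuning lags $1,8$ and linear lags $2,4$, a pattern that satisfies (A3). If lag $7$ is added to the linear lags in (1.1), its constant has no uniformly consistent estimator.

The explanation is that a function oscillating below the resolution of the data acts like a random mark attached to each observation. The mark of $Y_u$ is used at all the times $u+s$, $s\in\mathcal X$, so it is an unobserved common cause of those observations. Estimation without smoothness thus becomes a problem of causal identification.

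Several tools are borrowed. The factorization is that of Tian & Pearl (2002). Our main counterexample is a smooth, stationary version of the parity construction of Shpitser & Pearl (2006). The estimating function has the sequential doubly robust form of Bang & Robins (2005). Its bias is controlled by a quantitative form of compensated compactness (Tartar 1979), in which two errors oscillate in different variables. To our knowledge, the reduction and the three results are new.

The results do not cover unbounded series, and we claim neither efficiency nor a fast algorithm.

Section 2 gives the model, the estimators and the theorems. Section 3 specifies the pilot estimator, and section 4 examines some lag patterns. The theorems are proved in the Appendix.

## 2. The estimators

### 2.1 The model

Put $d=|\mathcal L|$ and $p=\max\mathcal L$. We observe $Y_1,\dots,Y_n$ from a stationary series on $[0,1]$. Given the past, $Y_t$ has density $q(\cdot\mid\mathbf Z_t)$, where

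$$q(y\mid\mathbf z)=\Phi\big(y,\mathbf z,\{a(z_s)\}_{s\in\mathcal X}\big). \tag{2.1}$$

Here $a:[0,1]\to[0,1]^r$ is an arbitrary Borel function and $\Phi$ is positive and smooth. Both are unknown. Assumptions (A1) and (A2) in the Appendix make this precise, and $\mathcal P$ denotes the class of all series satisfying them.

For example, let $m$ have the form (1.1) with bounded measurable components. Let $q(y\mid\mathbf z)=\gamma\{y\mid m(\mathbf z)\}$, where $\gamma(\cdot\mid\mu)$, $\mu\in\mathbb R$, is a smooth positive family of densities with mean $\mu$ on the range of $m$. Then (2.1) holds with $a$ the rescaled vector of all the $\alpha_{ls}$.

For a fixed, twice continuously differentiable weight $w\not\equiv0$ on $[0,1]^d$, the target is the marginal integral

$$\theta(w)=\int w(\mathbf z)m(\mathbf z)\,d\mathbf z .$$

In (1.1) we center the components by $\int_0^1\alpha_{ls}=0$. Then $c_l=\theta(w_l)$, where

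$$w_l(\mathbf z)=12(z_l-\tfrac12)\quad(l\ne0),\qquad w_0=1-\tfrac12\sum_{l\in\mathcal T}w_l .$$

### 2.2 Model identification

Let $\mathcal D=\{s-s':s,s'\in\mathcal X,\ s>s'\}$. For an integer $e\ge1$, let $\mathcal L_e$ and $\mathcal D_e$ consist of the members of $\mathcal L$ and $\mathcal D$ that are divisible by $e$. Let $\langle\mathcal L_e\rangle$ be the set of finite sums of members of $\mathcal L_e$, allowing repetitions and the empty sum $0$. Call the lag pattern **resonant** if, for some $e$,

$$\mathcal D\cap\langle\mathcal L_e\rangle\ne\emptyset\qquad\text{and}\qquad \gcd\mathcal L_e=\gcd\mathcal D_e=e. \tag{2.2}$$

**Theorem 1** *Let $\mathcal P$ be the class defined by (A1) and (A2).*

*(a) If the lag pattern is not resonant, then $\inf_{\hat\theta}\sup_{\mathcal P}E|\hat\theta-\theta(w)|\to0$. If it is resonant, this risk is bounded below by a positive constant for all $n$.*

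*(b) If $j\in\mathcal D\cap\mathcal L$, then such a lower bound holds for $\theta(w_j)$ even over the members of $\mathcal P$ whose mean has the form (1.1).*

For rates, let $g=\gcd\mathcal D$, with $g=1$ if $\mathcal D$ is empty. Assumption (A3) is

$$\mathcal D\cap\langle\mathcal L_g\rangle=\emptyset. \tag{2.3}$$

**Lemma 1** *Condition (2.3) excludes resonance. If the tuning lags are equally spaced, or if $\mathcal X=\mathcal L$, it is equivalent to non-resonance.*

**Proof.** Any $e$ in (2.2) is a multiple of $g$, so $\mathcal L_e\subset\mathcal L_g$. This gives the first claim.

Suppose (2.3) fails, and put $e=\gcd\mathcal L_g$. Then $\mathcal L_e=\mathcal L_g$, and some member of $\mathcal D$ is a positive multiple of $e$. For equally spaced tuning lags this forces $e\in\mathcal D$. If $\mathcal X=\mathcal L$, all lags are congruent modulo $g$, so $\mathcal L_g=\mathcal L$ and $e=g$. In both cases (2.2) holds. ■

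With two tuning lags, (2.3) says exactly that their difference is not in $\mathcal L$.

### 2.3 Estimators of constants

The estimator is built from a larger working model. A *marked model* $\vartheta=(\Phi,\nu)$ replaces $a(Y_t)$ in (2.1) by an unobserved mark in $[0,1]^r$, drawn from a kernel $\nu(\cdot\mid Y_t)$. The true model is the case in which $\nu(\cdot\mid y)$ is the point mass at $a(y)$.

Index time backwards, so that $y_i$ stands for $Y_{t-i}$ and $a_i$ for its mark. For a finite set $S\subset\mathbb N_0=\{0,1,\dots\}$ and $i\in S$, define

$$\Phi_i=\Phi(y_i,y_{i+\mathcal L},a_{i+\mathcal X}),\qquad Q_S(y)=\int\prod_{j\in S}\Phi_j\prod_u\nu(da_u\mid y_u),\qquad f_i^S=\frac{Q_{S\cap[i,\infty)}}{Q_{S\cap(i,\infty)}} .$$

Thus $Q_S$ is the joint density when the coordinates in $S$ follow the model and all others are drawn uniformly. Under it, $f_i^S$ is the conditional density of $y_i$ given $y_{i+1},y_{i+2},\dots$.

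Let $N=\lceil(\log n)^2\rceil$ and $I=\{0,\dots,2N\}$. Split $\{0,\dots,p\}$ into the set $J_0$ of multiples of $g$ and the remainder $J_1$. Every marked model supplies three kinds of ingredients:

- the predictive densities $f_i=f_i^{\{0,\dots,N\}}$, for $0\le i\le p$;
- the density $\pi$ of $\mathbf z=y_{\mathcal L}$ under $Q_{I\setminus J_1}$;
- the function $m(\mathbf z)=\int y_0Q_{\{0\}}\,dy_0$, which also defines $\theta(w)$ for that model.

Hats denote the ingredients of the pilot model $\hat\vartheta$ of section 3. Put

$$V_0=\int w\hat m+\frac{w(\mathbf z)}{\hat\pi(\mathbf z)}\{y_0-\hat m(\mathbf z)\},\qquad V_{i+1}=\begin{cases}\int V_i\hat f_i\,dy_i,&i\in J_0,\\ \int V_i\,dy_i,&i\in J_1,\end{cases}$$

$$\hat\chi=V_{p+1}+\sum_{i\in J_0}(V_i-V_{i+1})\prod_{j\in J_1,\ j>i}\hat f_j^{-1}. \tag{2.4}$$

The pilot uses the first $n_0=\lfloor n/\log n\rfloor$ observations. The estimator $\hat\theta(w)$ is the average of $\hat\chi(Y_t,Y_{t-1},\dots,Y_{t-N-p})$ over $n_0+3N<t\le n$.

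Let $\pi_\infty$ be the limit of the true $\pi$ as $N\to\infty$, and put

$$\eta_t=\frac{w(\mathbf Z_t)\{Y_t-m(\mathbf Z_t)\}}{\pi_\infty(\mathbf Z_t)\prod_{i\in J_1}q(Y_{t-i}\mid\mathbf Z_{t-i})}.$$

**Theorem 2** *Under (A1)–(A3),*

$$\sup_{\mathcal P}E|\hat\theta(w)-\theta(w)|=O(n^{-1/2}).$$

*For every member of $\mathcal P$,*

$$\sqrt n\,\{\hat\theta(w)-\theta(w)\}\Rightarrow N(0,E\eta_t^2).$$

*In model (1.1), these conclusions apply to $\hat c_l=\hat\theta(w_l)$.*

The function $m$ itself cannot be estimated uniformly over $\mathcal P$. The bias of (2.4), however, consists of products of two errors that oscillate in disjoint sets of variables. The integral of such a product is small once the local averages of its factors are small, and local averages can be estimated.

For two tuning lags, Theorems 1(b) and 2 give a dichotomy within the members of $\mathcal P$ that satisfy (1.1). If the difference of the tuning lags is not a lag, every $\theta(w)$ is estimable at rate $1/\sqrt n$. If it is a lag, some $\theta(w)$ has no uniformly consistent estimator.

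### 2.4 Estimators of functions

Fix $s\in\mathcal X$ and let $\mu(z_s)=\int w(\mathbf z)m(\mathbf z)\,d\mathbf z_{-s}$. In model (1.1) with $w=w_l$, this function is $c_l+\alpha_{ls}$.

Divide $[0,1]$ into $k=\lceil n^{1/3}\rceil$ equal cells. Let $K$ be a Lipschitz kernel of integer order $\beta\ge2$, supported on $[-1,1]$. Let $\kappa(z_s)$ be the cell average of $h^{-1}K\{(z_s-x)/h\}$, and define $\hat\mu(x)=\hat\theta(\kappa w)$.

**Theorem 3** *Assume (A1)–(A3). Let $x\in(0,1)$ be a Lebesgue point of $a$, as almost every point is. Suppose that $\mu$ has $\beta$ continuous derivatives near $x$, and let $h\asymp n^{-1/(2\beta+1)}$. Then*

$$\sqrt{nh}\Big\{\hat\mu(x)-\mu(x)-h^\beta\frac{\mu^{(\beta)}(x)}{\beta!}\int u^\beta K(u)\,du\Big\}\Rightarrow N\Big\{0,\ v(x)\int K^2\Big\},$$

*where $v(x)$ is $E(\eta_t^2\mid Y_{t-s}=x)$ times the stationary density at $x$.*

In model (1.1), $\hat\mu(x)-\hat c_l$ therefore estimates $\alpha_{ls}(x)$ at the univariate rate. Only this one component needs to be smooth.

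## 3. Implementation

Let $\Theta_k$ be the set of marked models in which $\Phi$ satisfies (A2) and $\nu(\cdot\mid y)$ is constant on each of the $k$ cells. Call $(y_0,\dots,y_{N+p})$ a *window*. The pilot is obtained in three steps.

1. From the first $n_0$ observations, extract $n'\asymp n/(\log n)^3$ windows separated by gaps of length $N$. Record only the cell of each coordinate.
2. Take the finite net $\mathcal N\subset\Theta_k$ constructed in Lemma A.3. Through $Q_I$, each of its members gives a law for the recorded cells.
3. Choose $\hat\vartheta\in\mathcal N$ by pairwise Hellinger tests.

For the last step we use the following result of Birgé (2006). Given a finite family $\mathcal N$ of laws, there is an estimator $\hat P\in\mathcal N$ such that, for $n'$ independent observations from any law $P$,

$$E\,\mathrm{Hel}^2(P,\hat P)\le C\Big\{\min_{P'\in\mathcal N}\mathrm{Hel}^2(P,P')+\frac{1+\log|\mathcal N|}{n'}\Big\}. \tag{3.1}$$

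Here $\mathrm{Hel}$ is the Hellinger distance and $C$ is universal.

The additive structure enters at this point. Each rough function has a single argument, so $\log|\mathcal N|$ is only slightly larger than $k$, whatever the number of tuning lags. The search over $\mathcal N$ is still exhaustive, so the construction is a theoretical one.

## 4. Examples

These examples concern lag patterns within the class $\mathcal P$.

### 4.1 The German GNP lags

Here $\mathcal L=\{1,2,4,8\}$, $\mathcal X=\{1,8\}$ and $\mathcal D=\{7\}$. Condition (A3) holds, $J_0=\{0,7\}$ and $\pi\equiv1$.

The value $a(Y_{t-8})$ affects $Y_{t-7}$ and, through it, the other three regressors. The design density is therefore discontinuous in general, so methods that rely on its smoothness do not apply.

### 4.2 The sunspot lags

The sunspot model of Xue & Yang has $\mathcal L=\{1,2,3,8\}$ and $\mathcal X=\{3,8\}$. Since $5$ is not a lag, (A3) holds. Lag $3$ serves both as a tuning variable and as a regressor. Model (2.1) permits this, so Theorems 2 and 3 apply to its marginal integrals.

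### 4.3 Other patterns

For an additive autoregression, $\mathcal X=\mathcal L$. Then (A3) holds exactly when $g$ does not divide the lags, or when no lag is a sum of two or more lags. The pattern $\{1,3,\dots,2d-1\}$ thus admits the rate $1/\sqrt n$ for every $d$, while $\{1,2\}$ does not admit uniform consistency.

Some patterns are non-resonant and violate (A3). One is $\mathcal X=\{1,3,21\}$, $\mathcal T=\{8,12\}$. For these we prove uniform consistency but no rate.

## Appendix

### A.1 Assumptions and auxiliary lemmas

Fix an integer $r\ge1$ and a number $B>1$, and put $\ell=50(1+d+r|\mathcal X|)$.

**(A1)** *The series is strictly stationary, takes values in $[0,1]$, and has conditional density (2.1) given its past. The function $a:[0,1]\to[0,1]^r$ is Borel.*

**(A2)** *The function $\Phi$ on $[0,1]^{1+d+r|\mathcal X|}$ is a probability density in its first argument, and $\Phi\ge1/B$. It and its partial derivatives up to order $\ell$ are continuous and bounded by $B$.*

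**(A3)** *The lags satisfy (2.3).*

The constants $C<\infty$ and $\rho<1$ may change from line to line. They do not depend on $n$, $\Phi$, $a$ or $\nu$, and $n$ is taken large.

Call indices $i,i'$ *linked* if $|i-i'|\in\mathcal D$. Two distinct factors $\Phi_i,\Phi_{i'}$ share a mark exactly when their indices are linked. Call $S'\subset S$ *closed* in $S$ if $(S'+\mathcal L)\cap S\subset S'$. The following facts hold for finite index sets in every marked model.

**(F1)** If $S$ and $S'$ are disjoint and no link joins them, then $Q_{S\cup S'}=Q_SQ_{S'}$. In particular, $f_i^S=f_i^{S\cap(i+g\mathbb Z)}$.

**(F2)** If $S'$ is closed in $S$, then $\int Q_S\,dy_{S\setminus S'}=Q_{S'}$. Indeed, for the smallest $i\in S\setminus S'$, neither $y_i$ nor its mark enters another factor. Integrate it out and repeat.

**(F3)** Each coordinate enters at most $d+1$ factors. Changing one coordinate therefore changes $Q_S$ by a bounded factor. Derivatives of $Q_S$ of order at most $\ell$ in coordinates outside $S+\mathcal X$ are bounded by $CQ_S$. For $\vartheta\in\Theta_k$, this bound holds in all coordinates inside each product of cells.

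From now on, a product of cells is also called a cell.

**Lemma A.1** *(a) One has $1/B\le f_i^S\le B$. If $S$ and $S'$ contain $i$ and agree on $[i,i+j]$, then $|f_i^S-f_i^{S'}|\le C\rho^j$.*

*(b) For any $S\subset\mathbb N_0$, the laws $Q_{S\cap[0,j]}$ converge to a law $P_S$ on $[0,1]^{\mathbb N_0}$. On the coordinates $0,\dots,i$, the total variation error is at most $C\rho^{j-i}$. Under $P_S$, conditioning on $y_j,y_{j+1},\dots$ changes the law of those coordinates by at most $C\rho^{j-i}$. The stationary law is $P_{\mathbb N_0}$.*

**Proof.** (a) Fix $y$. Then $f_i^S$ is the mean of $\Phi_i$ under the law of the marks proportional to $\prod_{u\in S,u>i}\Phi_u\prod_u\nu(da_u\mid y_u)$. This gives the bounds.

Cut the indices above $i$ into consecutive blocks of length $p$. The factors indexed by block $b$ involve only the marks of blocks $b$ and $b+1$, and their product lies in $[B^{-p},B^p]$. The blocks of marks therefore form a Markov chain. Its kernel from block $b+1$ to block $b$ depends only on the factors indexed by blocks $1,\dots,b$, and it dominates $B^{-2p}$ times a fixed probability measure.

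For $b\le j/p$, these kernels are the same for $S$ and $S'$, and each contracts total variation by the factor $1-B^{-2p}$. Since $\Phi_i$ involves only block $1$, the claim follows.

(b) Generate the pairs $(y_i,a_i)$ in decreasing order of $i$. Each $y_i$ has conditional density at least $1/B$. Two copies with any pasts can thus be made to agree on $p$ consecutive steps with probability at least $B^{-p}$, and from then on they agree. All the assertions follow from this coupling. ■

**Lemma A.2** *Under (A3), in every marked model, $(y_0,y_{\mathcal L})$ has density $Q_{\{0\}}\pi$ under $Q_{I\setminus J_1}$. Moreover $B^{-d}\le\pi\le B^d$, and the derivatives of $\pi$ in $z_{\mathcal X}$ up to order $\ell$ are bounded by $C$.*

**Proof.** Let $S=(\langle\mathcal L_g\rangle\cap[0,p])\cup\{p+1,\dots,2N\}$. This set is closed in $I\setminus J_1$, and it contains $0$ and every lag outside $J_1$. By (F2), we may compute the law under $Q_S$.

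By (A3), no member of $S$ is linked to $0$. Hence $Q_S=Q_{\{0\}}Q_{S\setminus\{0\}}$, and the second factor uses no mark $a_s$ with $s\in\mathcal X$. Its marginal on $y_{\mathcal L}$ is $\pi$, so (F3) bounds the derivatives. The bounds on $\pi$ hold because every coordinate has conditional density in $[1/B,B]$. ■

Unadorned symbols now refer to the true model, and $q_i=q(y_i\mid y_{i+\mathcal L})$. Let $M=2N+p+1$, the number of coordinates of $Q_I$. Write $\Pi_U$ for cell averaging in the coordinates $U$.

Bars refer to $\bar\vartheta=(\Phi,\bar\nu)\in\Theta_k$. Here $\bar\nu(\cdot\mid y)$ is the law of $a(Y')$ for $Y'$ uniform on the cell of $y$. For $S\subset I$ and $U\supset S+\mathcal X$,

$$\Pi_UQ_S=\bar Q_S\{1+O(M/k)\}. \tag{A.1}$$

To see this, freeze the direct $y$-arguments of all the $\Phi_i$ at one point of the cell. This changes their product by a factor $1+O(M/k)$. Averaging then makes the marks independent with laws $\bar\nu$.

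By Lemma A.1(b), we may treat the pilot windows and the main sample as mutually independent. The total variation error is $O(n\rho^N)$, which is negligible for statistics bounded by a power of $n$.

**Lemma A.3** *Under (A1)–(A3), there is a pilot-dependent $\delta$ with $M/k\le\delta\le C$ and $E\delta^2\le Cn^{-0.64}$ such that, in $L^2(Q_I)$,*

$$\sum_{i=0}^p\|\hat f_i-\bar f_i\|+\|\hat\pi-\bar\pi\|+\|\hat m-\bar m\|\le C\delta .$$

**Proof.** We first construct the net. Piecewise Taylor approximation on a grid of mesh about $n^{-1/\ell}$ shows that the class (A2) has a uniform $O(1/n)$-net of log-cardinality $O(n^{1/50}\log n)$.

Similarly, record the $O(n^{r/\ell})$ local polynomial moments of a probability measure on $[0,1]^r$ to accuracy $n^{-2}$. They determine its integrals against the unit ball of $C^\ell$ to accuracy $O(1/n)$. Choosing one measure for each record, in each of the $k$ cells, gives a net with

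$$\log|\mathcal N|\le Ckn^{1/50}\log n .$$

As a function of one mark, $\prod_i\Phi_i$ is proportional to a function that is bounded below and bounded in $C^\ell$. Replacing one factor or one mark law by its approximation thus changes $Q_I$ by a factor $1+O(1/n)$. So $\mathcal N$ approximates $\bar Q_I$ within a factor $1+O(M/n)$.

Let $\delta$ be $M/k$ plus the Hellinger distance between the window marginals of $\hat Q_I$ and $\bar Q_I$. By (F3), both are within a factor $1+O(M/k)$ of their cell averages. Then (3.1), (A.1) and Lemma A.1(b) give

$$E\delta^2\le C\{M^2/k^2+kn^{1/50}(\log n)^4/n\}\le Cn^{-0.64}.$$

By Lemma A.1(a), $\hat f_i$ and $\bar f_i$ are within $C\rho^N$ of the conditional densities of these window laws. For two joint densities $PF$ and $P'F'$, with marginals $P,P'$ and conditionals $F,F'$,

$$\|\sqrt P(\sqrt F-\sqrt{F'})\|_2\le2\|\sqrt{PF}-\sqrt{P'F'}\|_2 .$$

The conditionals are bounded, so $\|\hat f_i-\bar f_i\|_{L^2(\bar Q_I)}\le C\delta$.

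In any marked model, (F1) gives $Q_{I\setminus J_1}=Q_I/\prod_{i\in J_1}f_i^I$. The window marginals of $\hat Q_{I\setminus J_1}$ and $\bar Q_{I\setminus J_1}$ are therefore within Hellinger distance $C\delta$. Lemma A.2 now yields the bounds for $\hat\pi-\bar\pi$ and $\hat m-\bar m$.

All these differences oscillate by $O(M/k)$ on a cell. By (A.1), $Q_I$ and $\bar Q_I$ give each cell comparable mass, so the bounds hold in $L^2(Q_I)$. ■

The next lemma is the key to the rate.

**Lemma A.4** *Split at most $M\le k$ coordinates in $[0,1]$ into two groups $u$ and $v$. Let $\Lambda_0,\Lambda_1>0$ satisfy $\int\Lambda_0\Lambda_1=1$, and let each change by a bounded factor when one coordinate is changed. Suppose that, for derivatives of orders $0,\dots,\ell$,*

$$|\partial_vF_0|+|\partial_v\Lambda_0|\le C\Lambda_0,\qquad|\partial_uF_1|+|\partial_u\Lambda_1|\le C\Lambda_1 .$$

*Let $\chi$ and its derivatives up to order two be bounded by $C$ inside each cell. Suppose that*

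$$\phi_0=\Pi_uF_0/\Pi_u\Lambda_0,\qquad\phi_1=\Pi_vF_1/\Pi_v\Lambda_1$$

*have norms at most $C\delta$ in $L^2(\Lambda_0\Lambda_1)$, where $M/k\le\delta\le C$. Then*

$$\Big|\int\chi F_0F_1\Big|\le C\{\delta^2+(M/k)\delta^{1-1/\ell}\}.$$

**Proof.** On a cell, $\Lambda_0$ varies by a bounded factor in $v$, and $\Lambda_1$ does so in $u$. The three weights

$$\Lambda_0\Lambda_1,\qquad\Lambda=(\Pi_u\Lambda_0)(\Pi_v\Lambda_1),\qquad\Lambda^+=(\Lambda_0+\Pi_u\Lambda_0)(\Lambda_1+\Pi_v\Lambda_1)$$

thus give each cell comparable mass.

The function $\phi_0$ is constant in $u$ on cells and has bounded $v$-derivatives up to order $\ell$. It and its first derivatives therefore oscillate by $O(M/k)$ on a cell. In particular, $\|\phi_0\|_{L^2(\Lambda)}\le C\delta$.

Along each line in a direction $v_j$, the weight $\Lambda$ is comparable to a constant. On that line, apply the interpolation inequality $\|\phi'\|_2\le C\|\phi\|_2^{1-1/\ell}\|\phi\|_{H^\ell}^{1/\ell}$ (Adams & Fournier 2003, Theorem 5.2). Integrating over the lines and using Jensen's inequality gives

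$$\|\partial_{v_j}\phi_0\|_{L^2(\Lambda)}\le C\delta^{1-1/\ell}. \tag{A.2}$$

The symmetric statements hold for $\phi_1$.

Write $F_0=\Pi_uF_0+F_0'$ and $F_1=\Pi_vF_1+F_1'$, and expand the product. The term containing both averages is $\int\chi\phi_0\phi_1\Lambda=O(\delta^2)$.

Next consider $\int\chi(\Pi_uF_0)F_1'$ on a cell with center $(u^0,v^0)$. Since $F_1'$ has mean zero in $v$, we may subtract from $\chi\Pi_uF_0=\chi\phi_0\Pi_u\Lambda_0$ its value at $v=v^0$. The integrand is then at most

$$Ck^{-1}\sum_j\big(|\phi_0|+|\partial_{v_j}\phi_0|+M/k\big)\Lambda^+ .$$

By (A.2), the total over all cells is $O\{(M/k)\delta^{1-1/\ell}\}$. The other mixed term is symmetric.

For the last term, fix $(u,v)$ in a cell and put $G(u',v')=\chi(u',v')F_0'(u,v')F_1'(u',v)$. The integrand is $G(u,v)$. Each of $G(u^0,v)$, $G(u,v^0)$ and $G(u^0,v^0)$ has integral zero over $(u,v)$ in the cell. We may therefore integrate the double difference

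$$G(u,v)-G(u^0,v)-G(u,v^0)+G(u^0,v^0)$$

instead. The mixed derivatives of $G$ are at most $C\Lambda^+(u,v)$, so this term is $O(M^2/k^2)=O(\delta^2)$. ■

### A.2 Proofs of the theorems

#### A.2.1 Proof of Theorem 1

Connectedness below refers to links.

**Lemma A.5** *Let $\Gamma=\langle\mathcal L_e\rangle$, where $\gcd\mathcal L_e=e$ and $\mathcal D\cap\Gamma\ne\emptyset$. Put $e'=\gcd\mathcal D_e$. The component of $0$ in $\Gamma$ is $\Gamma\cap e'\mathbb Z$. If $e'=e$, then $\Gamma\cap[0,R]$ is connected for all large $R$.*

**Proof.** Links inside $\Gamma$ have lengths in $\mathcal D_e$, so they preserve residues modulo $e'$. The set $\Gamma$ contains all large multiples of $e$. Since $e'$ is a signed sum of members of $\mathcal D_e$, every large $i\in\Gamma$ is joined to $i+e'$ by a path within a fixed distance of $i$.

Take $j\in\mathcal D\cap\Gamma$. Every $i\in\Gamma$ is joined to $i+j,i+2j,\dots$, which proves the first claim. For the second, the points far from both ends of $[0,R]$ are mutually connected. The remaining points reach them by steps of $\pm j$. ■

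**Lemma A.6** *Let $\vartheta,\vartheta'$ be marked models satisfying (A2), with mark laws that do not depend on $y$. Suppose they give the same stationary law for $\{Y_t\}$ and have targets $\theta,\theta'$. Then, for every $n$, the minimax absolute risk over the members of $\mathcal P$ that use $\Phi$ or $\Phi'$ is at least $|\theta-\theta'|/2$.*

**Proof.** Let $a$ take independent values with law $\nu$ on $k'$ equal cells. Start the series at time $-R$ from uniform initial values, and reveal the value of $a$ on a cell when that cell is first visited. Until some cell is visited twice, the series evolves exactly as in the marked model. A repeat before time $n$ has probability $O\{(n+R)^2/k'\}$.

Let $k'\to\infty$ and then $R\to\infty$. By Lemma A.1(b), the mixture law of the stationary sample converges in total variation to its law under $\vartheta$. Values of $a$ in distinct cells are independent, so the random target has mean $\theta+O(1/k')$ and variance $O(1/k')$.

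The same holds for $\vartheta'$. Estimators may be taken bounded, and the triangle inequality completes the proof. ■

*Resonant patterns.* By Lemma A.5, there is a finite connected set $H=\Gamma\cap[0,R]$ with $|H|\ge2$. Make the following choices.

- For each $j\in H\setminus\{0\}$, choose $c(j)\in H$ with $j-c(j)\in\mathcal L$.
- Choose a spanning tree of links in $H$, with edges numbered $b=1,2,\dots$.
- For each edge $b=\{i,i'\}$, choose $s(b,i),s(b,i')\in\mathcal X$ with $i+s(b,i)=i'+s(b,i')$. Give the two ends opposite signs $\tau(b,i)=-\tau(b,i')\in\{\pm1\}$.

Use one coordinate of the marks, uniform on $[0,1]$. For $\boldsymbol\lambda\in\mathbb Z^d$ and $\varphi\in\mathbb R$, put

$$\zeta_i=3^iy_0-\sum_{j:\,c(j)=i}3^jy_{j-i}+\sum_{b\ni i}\tau(b,i)5^ba_{s(b,i)}+1_{\{i=0\}}(\boldsymbol\lambda^Ty_{\mathcal L}+\varphi),$$

$$\Phi=\prod_{i\in H}\{1+\epsilon\cos(2\pi\zeta_i)\}.$$

This is a Riesz product. It integrates to one in $y_0$, because no nonempty signed sum of distinct powers of $3$ vanishes. It satisfies (A2) for small $\epsilon$.

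To compute $Q_S$, expand the cosines into exponentials. Let $\sigma_{i,j}\in\{-1,0,1\}$ multiply $\zeta_i$ shifted by $j$, with $\sigma_{i,j}=0$ for $j\notin S$. The frequency of each mark is a sum over edges $b=\{i,i'\}$ of terms $\pm5^b(\sigma_{i,t+i}-\sigma_{i',t+i'})$, where $t$ is determined by the mark and the edge.

These differences lie in $[-2,2]$, so the frequency is zero only if all of them are zero. A term therefore survives integration over the marks exactly when, for every $t$, $\sigma_{i,t+i}$ is constant in $i\in H$.

The sum over $i\in H$ of $\zeta_i$ shifted by $t+i$ telescopes to $y_t+\boldsymbol\lambda^Ty_{t+\mathcal L}+\varphi$. With $\epsilon'=2(\epsilon/2)^{|H|}$, it follows that

$$Q_S=\prod_{t:\,t+H\subset S}q'(y_t\mid y_{t+\mathcal L}),\qquad q'(y\mid\mathbf z)=1+\epsilon'\cos2\pi(y+\boldsymbol\lambda^T\mathbf z+\varphi).$$

Taking $S=\{0,\dots,j\}$ shows that the stationary law is that of the smooth transition density $q'$, which also satisfies (A2) for small $\epsilon$. Taking $S=\{0\}$ shows that the marked model has $m\equiv1/2$. The mean under $q'$ is

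$$\tfrac12+\tfrac{\epsilon'}{2\pi}\sin2\pi(\boldsymbol\lambda^T\mathbf z+\varphi).$$

Since $w$ has a nonzero Fourier coefficient, we can choose $\boldsymbol\lambda$ and $\varphi$ so that the two targets differ. Lemma A.6 gives the lower bound.

*Part (b).* Write $j=s'-s$ with $s,s'\in\mathcal X$, and let $\psi(y)=2y-1$. Let the marks $A_t$ be fair bits, and put $\xi_t=2A_{t-s}-1$, so that $\xi_{t-j}=2A_{t-s'}-1$. For $\gamma\in\{0,1\}$ and small $\epsilon$, give $Y_t$ the conditional density

$$1+\epsilon\psi(y)\big[\xi_t+\gamma\{\xi_{t-j}-\epsilon\psi(Y_{t-j})\}\big].$$

The subseries in different residue classes modulo $j$ are independent. In one of them, suppose that $\xi_{t-j}$ has mean $\epsilon\psi(Y_{t-j})$ given the observed past. Then $(Y_t,\xi_t)$ has conditional density $\{1+\epsilon\psi(y)\xi\}/2$. So $Y_t$ is uniform and independent of the past, and the supposition holds at the next step.

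Starting from this joint law and using Lemma A.1(b), we find that the stationary observations are independent and uniform for both values of $\gamma$.

For every deterministic $a$, the conditional mean has the form (1.1). The target $\theta(w_j)$ of the marked model is $-\gamma\epsilon^2/3$. Lemma A.6 applies.

*Non-resonant patterns.* Take two marked models with the same stationary law. Call $S\subset\mathbb N_0$ *shared* if they have the same $P_S$. Thus $\mathbb N_0$ is shared. Two operations preserve this property.

First, a closed subset $S'$ of a shared set $S$ is shared. By (F2), $P_{S'}$ arises from $P_S$ by replacing the coordinates in $S\setminus S'$ with independent uniforms.

Second, a component $S'$ of a shared set $S$ is shared. By Lemma A.1, the conditional density of $y_i$ under $P_S$ is the uniform limit of $f_i^{S\cap[0,j]}$. The two models' versions of $f_i^{S\cap[0,j]}$ therefore differ by at most $C\rho^{j-i}$, $P_S$-almost surely. This also holds Lebesgue-almost everywhere, since the finite-dimensional densities are positive. For $i\in S'$, these functions equal $f_i^{S'\cap[0,j]}$ by (F1).

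Multiplying over $i$ shows that the two versions of $Q_{S'\cap[0,j]}$ are within a constant factor of each other, uniformly in $j$. Hence the two laws $P_{S'}$ are equivalent. Letting $j\to\infty$ shows that they have the same conditional densities. Their likelihood ratio is then a function of $y_i,y_{i+1},\dots$ for every $i$, so it is constant by Lemma A.1(b). Thus $S'$ is shared.

Now $\langle\mathcal L\rangle$ is closed in $\mathbb N_0$, so it is shared. Suppose $\Gamma=\langle\mathcal L_e\rangle$ is shared, with $\gcd\mathcal L_e=e$. If $\mathcal D\cap\Gamma=\emptyset$, then $\{0\}$ is a component and is shared.

Otherwise, non-resonance gives $e'=\gcd\mathcal D_e>e$. By Lemma A.5, $\Gamma\cap e'\mathbb Z$ is shared, and hence so is its closed subset $\langle\mathcal L_{e'}\rangle$. Either that subset is $\{0\}$, or we repeat the argument with $\gcd\mathcal L_{e'}>e$ in place of $e$. Since $e\le p$, we end with $\{0\}$ shared. The two models therefore have the same $m$ and the same $\theta(w)$.

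This argument uses only the bounds on $\Phi$, so it holds for $\Phi$ in the uniform closure of the class (A2). Give $\Phi$ the uniform topology and $\nu(da\mid y)\,dy$ the weak topology. The resulting set of marked models is compact, and $\theta(w)$ is continuous on it.

Enumerate the stationary mixed moments of the series as $e_1(\vartheta),e_2(\vartheta),\dots$. They are continuous, being uniform limits of moments under $Q_{\{0,\dots,j\}}$, and we have shown that they determine $\theta(w)$. By compactness, $\theta(w)$ is uniformly continuous for the pseudometric $\sum_i2^{-i}|e_i(\vartheta)-e_i(\vartheta')|$. Each sample moment is uniformly consistent by Lemma A.1(b). The corresponding minimum distance estimator of $\theta(w)$ is thus bounded and uniformly consistent. ■

#### A.2.2 Proof of Theorem 2

*Bias.* Condition on the pilot. Split $\{p+1,\dots,2N\}$ into the set $I_0$ of multiples of $g$ and the remainder $I_1$. For $b=0,1$, put

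$$\Lambda_b=Q_{I_b},\qquad R_b=\prod_{i\in J_b}q_i,\qquad\hat R_b=\prod_{i\in J_b}\hat f_i,\qquad F_b=(R_b-\hat R_b)\Lambda_b .$$

Then $Q_I=R_0R_1\Lambda_0\Lambda_1$.

Integrate (2.4) in the order $y_0,y_1,\dots$. Under $\hat R_0R_1\Lambda_0\Lambda_1$ or $\hat R_0\hat R_1\Lambda_0\Lambda_1$, every term of the sum has mean zero. In both cases, the mean of $\hat\chi$ is $\int V_{p+1}\Lambda_0\Lambda_1$.

Under $R_0\hat R_1\Lambda_0\Lambda_1$, the inverse weights cancel. The $i$-th term then has the mean of $V_i-V_{i+1}$ under $Q_{I\setminus J_1}=R_0\Lambda_0\Lambda_1$. For $i\in J_1$ that mean is zero, so the mean of $\hat\chi$ telescopes to $\int V_0Q_{I\setminus J_1}$.

Combining these three identities with Lemma A.2 gives

$$\int\hat\chi Q_I-\theta(w)=\int\hat\chi F_0F_1+\int\frac w{\hat\pi}(m-\hat m)(\pi-\hat\pi). \tag{A.3}$$

We apply Lemma A.4 to each integral on the right.

For the first, note that all tuning lags have the same residue modulo $g$. Let $u$ consist of the coordinates whose index has this residue, and $v$ of the rest. By (F1), $F_0$ and $\Lambda_0$ use marks only at $u$, while $F_1$ and $\Lambda_1$ use marks only at $v$. The regularity hypotheses then follow from (F3). By (A.1) and Lemma A.1(a),

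$$\phi_b=\frac{\bar Q_{J_b\cup I_b}}{\bar Q_{I_b}}-\hat R_b+O(M/k)=\prod_{i\in J_b}\bar f_i-\prod_{i\in J_b}\hat f_i+O(M/k).$$

Since $\Lambda_0\Lambda_1$ is comparable to $Q_I$, Lemma A.3 gives $\|\phi_b\|\le C\delta$.

For the second integral, take $u=z_{\mathcal X}$, $v=z_{\mathcal L\setminus\mathcal X}$, and both weights equal to one. The function $m-\hat m$ is smooth in $v$ by (F3), and $\pi-\hat\pi$ is smooth in $u$ by Lemma A.2. By (A.1) and this smoothness, the two averages are $\bar m-\hat m+O(M/k)$ and $\bar\pi-\hat\pi+O(M/k)$. Their norms are again at most $C\delta$.

Replacing $Q_I$ by the stationary law costs $O(\rho^N)$. By Lemma A.4 and Jensen's inequality, the conditional bias $b_n$ satisfies

$$E|b_n|\le C\{E\delta^2+(M/k)E\delta^{0.98}\}\le Cn^{-0.64}. \tag{A.4}$$

*Variance.* The function $\hat\chi$ is bounded. By Lemma A.1(a), changing its coordinates beyond index $j$ changes it by at most $C\rho^j$. By Lemma A.1(b), its autocovariances then decay geometrically, uniformly in the pilot and over $\mathcal P$. The conditional variance of $\hat\theta(w)$ is thus at most $C/n$. With (A.4), this proves the risk bound.

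*Limit law.* Let $\bar\chi$ be (2.4) built from $(\bar f_i,\bar\pi,\bar m)$, and let $\chi$ be (2.4) built from $(q_i,\pi_\infty,m)$. For the latter, $V_1\equiv\theta(w)$, so $\chi=\theta(w)+\eta_t$.

Given the other coordinates, $(y_0,\dots,y_p)$ has a density bounded above and below. Integration over any of these $p+1$ coordinates is therefore a bounded operator on $L^2(Q_I)$. Lemma A.3 now gives $\|\hat\chi-\bar\chi\|\le C\delta$.

Let $\omega(y)$ be the average of $|a(y')-a(y)|$ over $y'$ in the cell of $y$. Then $\int\omega\to0$. We claim that, for $i\le p$,

$$|\bar f_i-q_i|+|\bar m-m|+|\bar\pi-\pi_\infty|\le C\Big\{\sum_{u\le2p}\omega(y_u)+M/k\Big\}. \tag{A.5}$$

The first two differences are bounded because $\Phi$ is Lipschitz. In the averages defining $\bar f_i$ and $\bar m$, each mark has a bounded density relative to $\bar\nu(\cdot\mid y_u)$. For the third difference, $\pi$ is Lipschitz in $\{z_l,a(z_l)\}_{l\in\mathcal L}$ and lies within $C\rho^N$ of $\pi_\infty$. Also, $\bar\pi$ is within $O(M/k)$ of the cell average of $\pi$. This proves (A.5).

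Consequently $\|\hat\chi-\chi\|\to0$ in probability. The lag-$j$ autocovariance of $\hat\chi-\chi$ is at most $\min(\|\hat\chi-\chi\|^2,C\rho^j)$ in absolute value, and its mean is $b_n$. Its sample average is therefore $o_p(n^{-1/2})$.

The $\eta_t$ are bounded, stationary, ergodic martingale differences, and the average has $n\{1-o(1)\}$ terms. The martingale central limit theorem completes the proof. ■

#### A.2.3 Proof of Theorem 3

Use the weight $\kappa w$ in the preceding proof. The factor $\kappa$ is constant on cells, with $|\kappa|\le C/h$ and $\int|\kappa|\le C$. Lemma A.4 requires smoothness of the multiplier only inside cells. Hence

$$E|b_n|\le Ch^{-1}n^{-0.64}=o\{(nh)^{-1/2}\},\qquad h\|\hat\chi-\bar\chi\|^2\le C\delta^2/h=o_p(1).$$

Each of $\hat\chi,\bar\chi,\chi$ has the form $\kappa(y_s)\chi'+\chi''$, with $\chi'$ and $\chi''$ uniformly bounded. The coefficient $\chi'$ does not involve $\kappa$. Since $x$ is a Lebesgue point of $a$ and $kh\to\infty$,

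$$h^{-1}\int_{|y-x|\le2h}\omega(y)\,dy\le Ch^{-1}\int_{|y-x|\le3h}|a(y)-a(x)|\,dy\to0 .$$

Together with (A.5), this gives $h\|\bar\chi-\chi\|^2\to0$.

Any two distinct observations have a bounded joint density. The autocovariances of $\hat\chi-\chi$ at nonzero lags are thus $O(1)$. Beyond lag $3N$, their sum is negligible by Lemma A.1(b). As $hN\to0$, it follows that

$$\hat\mu(x)-\int\kappa\mu=\frac1n\sum_t\kappa(Y_{t-s})\eta_t+o_p\{(nh)^{-1/2}\}.$$

The summands are martingale differences bounded by $C/h$. The function $v$ is Lipschitz in $\{x,a(x)\}$, so $x$ is a Lebesgue point of $v$. Therefore

$$hE\{\kappa^2(Y_{t-s})\eta_t^2\}\to v(x)\int K^2 .$$

By the same covariance bounds, $hn^{-1}\sum_t\kappa^2(Y_{t-s})\eta_t^2$ has variance $O\{(nh)^{-1}+N/n\}$. The martingale central limit theorem now gives the stated normal limit, centered at $\int\kappa\mu$.

Finally, put $K_h(z)=h^{-1}K\{(z-x)/h\}$. The difference $\kappa-K_h$ has mean zero on each cell and $L^1$ norm $O\{1/(kh)\}$. Since $\mu$ is Lipschitz near $x$,

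$$\int(\kappa-K_h)\mu=O\{1/(k^2h)\}=o\{(nh)^{-1/2}\}.$$

A Taylor expansion of $\int K_h\mu$ gives the bias term in the theorem. ■
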